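# Consistency of Dual Variables for Uncertain Swarms with Discontinuous Interactions and Nondegenerate Grazing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the dual consistency theorem of uncertain parameter optimal control from smooth dynamics to second-order dynamics whose forces jump at position-dependent surfaces, as in swarms with a finite interaction radius. The jumps are smoothed over a width $\varepsilon$, and the parameter is discretized by a quadrature of resolution $h$. The limiting control is assumed nondegenerate, a condition which allows trajectories to graze the surfaces. With at most $k\ge1$ grazings per trajectory, the discrete Hamiltonians converge uniformly if $h\log^{k-1}(1/\varepsilon)=o(\sqrt\varepsilon)$. For a scalar parameter and $M$ nodes of resolution $1/M$, this threshold is sharp. A minimum principle follows for nondegenerate optimal controls. For time-invariant swarm defense with uncertain initial attacker positions and velocities, the optimal Hamiltonians converge for all but countably many horizons, without nondegeneracy or any relation between $h$ and $\varepsilon$.

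## I. Introduction

Agents in a swarm usually react only to neighbors within some range. The force on an agent then jumps whenever another agent enters or leaves that range. A defender who does not know the swarm's parameters must plan against a continuum of such discontinuous systems.

Walton, Kaminer, Gong, Clark and Tsatsanifos [1] approach this task by discretizing the parameter space, following [2]. Their main theorem states that the Hamiltonians of the discretized problems converge along a convergent sequence of controls. It requires continuously differentiable dynamics with Lipschitz Jacobians. Neither of the two swarm models in [1] satisfies this requirement, because both are discontinuous in the state.

Related work provides consistency results for sampling and for ensembles [3], [4], convergence rates [5], and limit distributions [6], [7]. Nonsmooth necessary conditions are given in [8]. In all of these the dynamics are at least Lipschitz in the state. For discontinuous dynamics, smoothed sensitivities are known to converge along a single trajectory, under transversality-type conditions that keep them bounded [9]–[11].

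Such conditions are too restrictive for a continuum of parameters. If two agents come within range for some parameter values and miss each other for others, an intermediate trajectory typically grazes the switching surface. Nearby sensitivities then have the inverse square root singularity familiar from impact dynamics [12]. Sampled gradients of stiff or discontinuous models can be badly biased [13]. The recent work [14] on fixed-step simulators accommodates grazing singularities by assuming that the gradients are integrable.

This paper proves dual consistency in the presence of nondegenerate grazing. Integrability of the costate is derived from a first-order condition on the limiting trajectories, even when one trajectory grazes several times. We also determine how fine the quadrature must be. For smooth dynamics the additional conditions are vacuous, so the result contains Theorem 1 of [1]. A second theorem, for optimal controls of a class of time-invariant problems, removes the passage to a subsequence.

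Section II describes the models, and Section III formulates the control problems. Section IV states the results. Section V applies them to swarm defense and shows the need for the main hypotheses. The standing assumptions and the proofs of the theorems are in the Appendix.

## II. Modeling Swarms with Cut-Off Interactions

### A. Switched Swarm Models

Let $\theta\in\Theta\subset\mathbb R^d$ be the uncertain parameter. We append it to the state $x\in\mathbb R^n$ as a block of constant components. Functions $g_1,\dots,g_L$ define switching surfaces, and a *mode* is a sign vector $\sigma\in\{-1,1\}^L$. Where $\sigma_lg_l(x)>0$ for all $l$, the dynamics are
$$\dot x=f(x,u):=f^0(x,u)+b_\sigma(x).\tag{1}$$
Gradients and costates are row vectors. For all $l$, $\sigma$, and $v$ in the control set $U$, we require
$$\nabla g_l(x)\,b_\sigma(x)=0,\qquad \nabla g_l(x)\,f^0(x,v)=\gamma_l(x).\tag{2}$$
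Thus the crossing speed $\dot g_l=\gamma_l$ depends on neither the mode nor the control. Smooth dynamics are the case $L=0$.

The artificial potential model of [1] cuts off each pair force at a fixed distance. The Reynolds model of [1] averages over the neighbors within a fixed distance. In both, the surfaces are
$$g_l=\tfrac12\big(|q_i-q_j|^2-R^2\big),$$
where $q_i$ is the position of an attacker and $q_j$ that of another agent, and $b_\sigma$ has only acceleration components. Hence (2) holds when the defenders are steered through accelerations or turn rates. When referring to these models, we assume such defenders, smooth damage rates, and forces regularized at zero distance.

Controls are relaxed: $u(t)$ is a probability measure on $U$, and a function of $v$ is evaluated at $u(t)$ by averaging. In the weak-star topology they form a compact metrizable space in which ordinary controls are dense [15]. Every sequence of controls therefore has an accumulation point, and almost everywhere convergence implies convergence in this topology.

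A mode is *compatible* with $x$ if $\sigma_lg_l(x)\ge0$ for all $l$. A *trajectory* is a solution of
$$\dot x\in f^0(x,u(t))+\operatorname{co}\{b_\sigma(x):\sigma\text{ compatible with }x\},\qquad x(0)=x_0(\theta).\tag{3}$$

### B. Crossing and Grazing

A *contact* is a pair $(t,l)$ with $g_l(x(t))=0$. It is a *crossing* if $\gamma_l(x(t))\neq0$, and a *grazing* otherwise. A grazing is a *fold* if the possible values of $\ddot g_l$,
$$\nabla\gamma_l(x)\big(f^0(x,v)+b_\sigma(x)\big),$$
have one strict sign over all $v\in U$ and all compatible $\sigma$. For two agents this holds whenever their squared relative speed exceeds $R$ times their largest relative acceleration.

A trajectory is *simple* if all its contacts are crossings and they occur at distinct times in $(0,T)$. A crossing from mode $\sigma^-$ to mode $\sigma^+$ has the classical saltation matrix [16]
$$S=I+(b_{\sigma^+}-b_{\sigma^-})\nabla g_l/\gamma_l.\tag{4}$$

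## III. Problem Formulation

### A. Uncertain Parameter Optimal Control

**Problem $\mathbf P$.** Subject to (3), minimize
$$J(u)=\int_\Theta\Big[F(x(T,\theta),\theta)+\int_0^Tr(x(t,\theta),u(t),t,\theta)\,dt\Big]d\theta .$$

Fix a nondecreasing $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi(y)+\chi(-y)=1$. Define
$$f^\varepsilon(x,v)=f^0(x,v)+\sum_\sigma b_\sigma(x)\prod_{l}\chi\big(\sigma_lg_l(x)/\varepsilon\big).$$
Let $\varepsilon_M\to0$ be positive. Let $\theta_i^M,\alpha_i^M$, $i=1,\dots,M$, be the nodes and weights of a convergent quadrature. It has *resolution* $h_M$ if every ball of radius $h_M$ carries total absolute weight $O(h_M^d)$. For example, the composite midpoint rule on a cube has resolution $M^{-1/d}$.

**Problem $\mathbf{P^M}$.** Subject to $\dot x_M=f^{\varepsilon_M}(x_M,u)$ and $x_M(0,\theta)=x_0(\theta)$, minimize
$$J_M(u)=\sum_{i=1}^M\alpha_i^M\Big[F(x_M(T,\theta_i^M),\theta_i^M)+\int_0^Tr(x_M(t,\theta_i^M),u(t),t,\theta_i^M)\,dt\Big].$$

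This is the discretized problem of [1], applied to the smoothed field.

### B. Nondegenerate Controls

Along a trajectory, let $X(t)$ solve the linearized equation of the current mode with $X(0)=Dx_0(\theta)$. At a crossing it is multiplied by $S$, and at a fold it is left unchanged. If the $j$th fold occurs at time $t_j$ on surface $l$, put
$$a_j=\nabla g_l\,X(t_j),\qquad a_j'=\nabla\gamma_l\,X(t_j).$$
Call the fold *control-free* if $\nabla\gamma_l\,f^0(x,v)$ is independent of $v$ near it, and in that case set $a'_j=0$ instead. Folds between two attackers are control-free.

A control is **nondegenerate** if:

- **(N1)** For every $\theta\in\Theta$, every grazing is a fold.
- **(N2)** For almost every $\theta$, the trajectory is simple.
- **(N3)** On each trajectory with folds, the contacts up to and including the time of the last fold occur at distinct times in $(0,T)$, and $a_j\notin\operatorname{span}\{a_\nu,a'_\nu:\nu<j\}$ for every $j$.

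By Lemma 1 below, (N1) makes the trajectories unique. For a single fold, the span condition is $a_1\ne0$: the parameter changes the clearance at closest approach to first order. No trajectory can have more than $d$ folds. If $L=0$, every control is nondegenerate.

## IV. Consistency of Dual Variables

**Problem $\mathbf{P^\lambda}$.** Given a control $u$, find along each simple trajectory the costate satisfying
$$\dot\lambda=-\lambda f_x-r_x\ \text{ between contacts},\qquad \lambda(\tau-)=\lambda(\tau+)S\ \text{ at crossings},\qquad\lambda(T)=F_x.$$
The Hamiltonians are
$$H(t,\theta,v)=\lambda(t,\theta)f(x(t,\theta),v)+r(x(t,\theta),v,t,\theta),\qquad \mathbf H(t,v)=\int_\Theta H(t,\theta,v)\,d\theta .$$

**Problem $\mathbf{P^{\lambda M}}$.** Given a control $u_M$, solve
$$\dot\lambda_M=-\lambda_Mf_x^{\varepsilon_M}-r_x,\qquad\lambda_M(T)=F_x$$
along $x_M(\cdot,\theta)$ at the nodes. With $H_M=\lambda_Mf^{\varepsilon_M}+r$, the Hamiltonian is
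$$\tilde H^M(t,v)=\sum_{i=1}^M\alpha_i^MH_M(t,\theta_i^M,v).$$

The same equations define $\lambda_M$ and $H_M$ off the nodes. As in [1, Lemma 1], the covectors $\alpha_i^M\lambda_M(\cdot,\theta_i^M)$ are the Pontryagin costates of Problem $\mathbf{P^M}$. We say that $u$ *minimizes* $\mathbf H$ if $\mathbf H(t,u(t))=\min_v\mathbf H(t,v)$ for almost every $t$, and likewise for $\tilde H^M$.

**Theorem 1.** *Let Assumptions 1 and 2 of the Appendix hold. Let $u_M\to u^\infty$ along a subsequence, where $u^\infty$ is nondegenerate and has at most $k$ folds on each trajectory. If $k\ge1$, suppose that*
$$\kappa_M:=\frac{h_M\log^{k-1}(1/\varepsilon_M)}{\sqrt{\varepsilon_M}}\longrightarrow0.\tag{5}$$
*Let $\lambda^\infty$ and $\mathbf H$ be given by Problem $\mathbf{P^\lambda}$ for $u^\infty$. Then the following hold along the subsequence.*

1. *For $1\le p<2$, $\sup_t|\lambda^\infty(t,\cdot)|\in L^p(\Theta)$, and $\lambda_M\to\lambda^\infty$ in $L^p([0,T]\times\Theta)$.*
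2. *$\mathbf H$ is continuous, and*
$$\max_{t\in[0,T],\,v\in U}\big|\tilde H^M(t,v)-\mathbf H(t,v)\big|\longrightarrow0.$$
3. *If each $u_M$ minimizes $\tilde H^M$, then $u^\infty$ minimizes $\mathbf H$, and $\tilde H^M(\cdot,u_M(\cdot))\to\mathbf H(\cdot,u^\infty(\cdot))$ in $L^\infty(0,T)$.*

Part 2 gives $\tilde H^M(t,u_M(t))\to\mathbf H(t,u^\infty(t))$ wherever $u_M(t)\to u^\infty(t)$. For $L=0$ this is Theorem 1 of [1].

**Corollary 1.** *Under Assumption 1, a nondegenerate control that is optimal for Problem $\mathbf P$, among ordinary or among relaxed controls, minimizes its Hamiltonian $\mathbf H$.*

Theorem 1 concerns the whole function $v\mapsto\mathbf H(t,v)$. The numerical test in [1] uses only its value along optimal controls. That value can converge without nondegeneracy and without (5).

**Theorem 2.** *Let Assumptions 1 and 2 hold on $[0,\bar T]$. Suppose that $r$ is independent of $t$, that $F_xb_\sigma=0$ for all $\sigma$, and that for each control (3) has a unique solution for almost every $\theta$. Let $J^*(T)$ be the optimal value of Problem $\mathbf P$ with horizon $T$.*

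*For all but countably many $T\in(0,\bar T)$, the derivative $dJ^*/dT$ exists and the following holds. For any optimal controls $u_M$ of Problems $\mathbf{P^M}$, the function $\tilde H^M(t,u_M(t))$ is almost everywhere constant, and the full sequence of these constants converges to $dJ^*/dT$. If Problem $\mathbf P$ has a nondegenerate optimal control $u^*$, this limit equals $\mathbf H(t,u^*(t))$ for almost every $t$.*

## V. Examples

### A. Swarm Defense

In the swarm defense problem of [1], $r=0$ and $F=(1-P_0)\phi(\theta)$. Here $P_0$ is the survival probability of the protected unit and $\phi$ is a prior density, taken to be continuous. Thus $F_xb_\sigma=0$.

**Proposition 1.** *Consider either swarm model of Section II-A, with interaction radii bounded away from zero. If the attackers' initial positions and velocities are among the coordinates of $\theta$, then the uniqueness hypothesis of Theorem 2 holds.*

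*Proof.* We use a classical avoidance argument [17]. Fix the control and the remaining parameters, which determines the defenders' paths. The smoothed field on the attackers' phase space has divergence bounded uniformly in $\varepsilon$, since the factors $\chi$ depend on positions and multiply accelerations. Its flow therefore changes volumes by a bounded factor.

At each time, the part of a bounded region where $|g_l|\le\delta$ and $|\gamma_l|\le\delta$ has volume $O(\delta^2)$. A solution that meets this set spends time at least $\delta/C$ in the corresponding set with $2\delta$. By Fubini's theorem, the parameters whose smoothed solutions meet it for some $l$ have measure at most $C\delta$, uniformly in $\varepsilon$.

By Fatou's lemma, for $\theta$ outside a set of measure $C\delta$, the smoothed solutions avoid these sets along some sequence $\varepsilon\to0$. By Lemma 1, a subsequence converges to a trajectory without grazing, which is then the only trajectory. Let $\delta\to0$. ∎

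### B. Sharpness of the Resolution Condition

Take $T=3$, $U=[1,4]$, $\Theta=[0,\frac12]$, $F=z$, $r=0$, and
$$\ddot q=u,\qquad\dot z=\mathbf 1_{\{q<\theta\}},\qquad(q,\dot q,z)(0)=(\tfrac72,-3,0).$$
For $s\in\Theta$, let $u^s$ equal $1$ on $[0,1]$ and $a=2/(1-s)$ afterwards. For $t\ge1$ we have $q=s+\frac a2(t-2+s)^2$. This control is nondegenerate, with a single fold at $\theta=s$.

Let $\varepsilon<\frac12$ and $\mu=\chi'((q-\theta)/\varepsilon)/\varepsilon$. For $t\le1$, the smoothed costates of $q$ and $\dot q$ are $-\int\mu\,d\tau$ and $-\int(\tau-t)\mu\,d\tau$. Since $\mu$ is symmetric about $\tau=2-s$,
$$H_M(t,\theta,1)=\int_0^3(3-\tau)\mu\,d\tau=(1+s)\int_0^3\mu\,d\tau\ge0.$$
At $\theta=s$ this equals $(1+s)\varepsilon^{-1/2}\int\chi'(ay^2/2)\,dy\ge c\,\varepsilon^{-1/2}$, with $c>0$ independent of $s$.

**Proposition 2.** *In this problem, take any convergent $M$-point rules with nonnegative weights. If $M^2\varepsilon_M\not\to\infty$, there are controls $u_M$ that converge uniformly along a subsequence to a nondegenerate $u^\infty$ and satisfy, along it,*
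$$\liminf\tilde H^M(t,u_M(t))>\mathbf H(t,u^\infty(t)),\qquad0\le t\le1.$$

*Proof.* Let $s_M$ be a node of largest weight. For large $M$ this weight is at least $1/(4M)$. Pass to a subsequence on which $M^2\varepsilon_M$ is bounded and $s_M\to s$, and put $u_M=u^{s_M}$. If $\psi:\Theta\to[0,1]$ is continuous and vanishes near $s$, then for large $M$
$$\tilde H^M(t,1)\ge\sum_i\alpha_i^M\psi(\theta_i^M)H_M(t,\theta_i^M,1)+\frac{c}{4M\sqrt{\varepsilon_M}}.$$
The sum tends to $\int\psi H\,d\theta$ by the locally uniform convergence (15) below, which does not use (5). Let $\psi$ increase to $1$ off $s$. ∎

For $h_M=1/M$ and $k=1$, condition (5) is exactly $M^2\varepsilon_M\to\infty$, so it cannot be weakened.

The exact costate of $q$ in this example is $-\sqrt{2/(a(\theta-s))}$ for $\theta>s$ and $t\le1$. Hence part 1 of Theorem 1 fails for $p=2$. If the threshold $\theta$ is replaced by $\theta^2$ and $s=0$, then (N1) and (N2) hold but $a_1=0$. In that case $H(t,\theta,1)=1/\theta$ is not integrable, so (N3) cannot be omitted.

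### C. A Grazing That Is Not a Fold

Take $T=3$, $U=[1,2]$, $\Theta=[-\frac34,-\frac18]$, $r=u/10$, and
$$\ddot q=u-3\cdot\mathbf 1_{\{q<\theta\}},\qquad(q,\dot q)(0)=(0,-1).$$
Let $F$ be a smooth function of $\dot q$, equal to $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Let $q_{\min}(u)\in[-\frac12,-\frac14]$ be the minimum of the solution of $\ddot q=u$.

If $\theta<q_{\min}$, there is no contact and $\dot q(3)\ge2$. If $\theta>q_{\min}$, there is one crossing and $\dot q(3)\le-2$. For every control, therefore, $\lambda=0$ almost everywhere and $\mathbf H(t,v)=v/16$. Only $u\equiv1$ minimizes this Hamiltonian. However,
$$J(u)=-\tfrac18-q_{\min}(u)+\tfrac1{16}\int_0^3u\,dt,\qquad J(2)=\tfrac12<\tfrac9{16}=J(1).$$
An optimal control exists because $J$ is continuous, and it violates the minimum principle. Thus (N1) cannot be omitted from Corollary 1.

## VI. Conclusions

For a nondegenerate limiting control, the discretized dual problem of [1] remains consistent when the interaction forces jump, provided the quadrature and the smoothing satisfy (5). The quadrature need not resolve the smoothing layer itself. With one fold per trajectory, resolution $o(\sqrt\varepsilon)$ suffices for a layer of width $\varepsilon$.

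Nondegeneracy is a hypothesis on the limiting control, and we have not checked it for the 100-agent computations of [1]. We also do not know whether the logarithm in (5) is necessary for $k\ge2$. The example of Section V-C suggests that grazings other than folds require costates that are measures in $\theta$.

## Appendix: Proofs of the Theorems

### A. Assumptions and Definitions

**Assumption 1.** The sets $\Theta$ and $U$ are compact. The functions $f^0,f^0_x,r,r_x,F,F_x$ are continuous, $b_\sigma\in C^1$, $g_l\in C^2$, and (2) holds. The fields $f^0$ and $b_\sigma$ grow at most linearly in $x$. The map $x_0$ is continuous, and if $L\ge1$ it is $C^1$ on $\mathbb R^d$.

If solutions are known to stay in a compact set, as in [1], linear growth is obtained by a cut-off, which preserves (2).

**Assumption 2.** The nodes lie in $\Theta$, and $\sum_i\alpha_i^M\psi(\theta_i^M)\to\int_\Theta\psi\,d\theta$ for every continuous $\psi$. If $L\ge1$, there are $h_M\to0$ and $C_0$ such that
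$$\sum_{|\theta_i^M-\theta|\le h_M}|\alpha_i^M|\le C_0h_M^d\qquad\text{for all }\theta\in\mathbb R^d.\tag{6}$$

By the uniform boundedness principle, $\sum_i|\alpha_i^M|$ is bounded. We write $|E|$ for Lebesgue measure and $E^h$ for the closed $h$-neighborhood of $E$. Constants $C$ do not depend on $\varepsilon$, on $M$, or on controls and parameters in the neighborhoods considered.

Since $\chi'$ is even,
$$f_x^\varepsilon=A+\sum_l\mu_l\Delta_l\nabla g_l,\qquad\mu_l=\frac{\chi'(g_l/\varepsilon)}{\varepsilon},\qquad\Delta_l=\sum_\sigma\sigma_lb_\sigma\prod_{l'\ne l}\chi(\sigma_{l'}g_{l'}/\varepsilon),\tag{7}$$
where $A=A(x,v)$ and $\Delta_l$ are bounded on bounded sets, uniformly in $\varepsilon$. Differentiating $\dot g_l=\gamma_l$ shows that every variation $\delta x$ of a smoothed solution satisfies
$$\tfrac{d}{dt}(\nabla g_l\,\delta x)=\nabla\gamma_l\,\delta x.\tag{8}$$
Let $\Phi^\varepsilon(t,s)$ be the transition matrix of the smoothed linearization. Let $\Phi(t,s)$ be that of the exact linearization, with the factors (4) at crossings.

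### B. Main Theorem Proof

The first two lemmas are of a standard kind; compare [9], [10], [16].

**Lemma 1.**

*(a) Let $\varepsilon_\nu\to0$, $u_\nu\to u$ and $\theta_\nu\to\theta$. Any corresponding sequence of smoothed solutions, or of trajectories, has a subsequence converging uniformly to a trajectory for $(u,\theta)$. This remains true if the $g_l$ in $f^\varepsilon$ are shifted by functions of time that tend uniformly to zero.*

*(b) A trajectory whose grazings are all folds has finitely many contacts and is the only trajectory for $(u,\theta)$. For nearby data, all grazings are again folds. If the trajectory is simple, so are those for nearby data.*

*Proof.* (a) The solutions are equi-Lipschitz. Along a uniformly convergent subsequence, $f^0(x_\nu,u_\nu)$ converges weakly to $f^0(x,u)$. At almost every time, the distance from the rest of the velocity to the convex set in (3) tends to zero. By Mazur's lemma its weak limit lies in that set.

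(b) Near a crossing, $g_l(x(t))$ is strictly monotone. Near a fold it is strictly convex or strictly concave, since modes compatible with nearby points are compatible with the fold point. Contacts are therefore isolated.

Suppose another trajectory agrees with the given one up to time $t_0$. For both, the sign of each $g_l$ just after $t_0$ is that of $g_l(x(t_0))$ if this is nonzero, otherwise that of $\gamma_l(x(t_0))$, and otherwise the sign of the fold. Both trajectories then solve the same Lipschitz equation for a short time, which proves uniqueness. The remaining claims follow from (a), because the inequalities defining crossings and folds are strict. ∎

**Lemma 2.** *Let smoothed solutions, with $\varepsilon\to0$ and convergent controls, converge uniformly on $[s,t]$ to a trajectory with no grazing there. Then $\Phi^\varepsilon$ is uniformly bounded over subintervals of $[s,t]$. If the crossings occur at distinct times in $(s,t)$, then $\Phi^\varepsilon(t,s)\to\Phi(t,s)$.*

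*Proof.* Near a crossing, use $g_l$ as the variable of integration. This shows that $\int\mu_l\,dt$ is bounded, and that it tends to $1/|\gamma_l|$ at an interior crossing. The bound on $\Phi^\varepsilon$ follows from (7) and Gronwall's inequality.

Away from contacts, the coefficients of the linearization converge weakly, so its solutions converge. On the shrinking interval where $\mu_l\ne0$, a variation changes by $\int\mu_l\Delta_l\nabla g_l\,\delta x\,dt+o(1)$. By (8), $\nabla g_l\,\delta x$ is equi-Lipschitz. Also $\Delta_l\to\operatorname{sign}(\gamma_l)(b_{\sigma^+}-b_{\sigma^-})$. The limiting jump is therefore (4). ∎

**Lemma 3.** *Along a smoothed solution or a simple trajectory, $t\mapsto\lambda(t)f(x(t),v)$ is Lipschitz with constant $C(1+\sup_t|\lambda|)$, where $f$ denotes the corresponding field.*

*If $r$ is independent of $t$ and $u$ minimizes $\tilde H^M$, then $\min_v\tilde H^M(t,v)$ is constant. The same holds for $\mathbf H$ when $\sup_t|\lambda|$ is integrable.*

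*Proof.* Display only the control arguments. By (2), the singular terms of (7) cancel, leaving
$$\tfrac d{dt}\big(\lambda f(v)\big)=\lambda\big[A(v)f(u)-A(u)f(v)\big]-r_x(u)f(v).$$
On a simple trajectory this holds between contacts with $A=f_x$. At a crossing, $S$ maps the incoming field to the outgoing field for every $v$, so $\lambda f(v)$ extends continuously. This proves the first claim.

If $r$ is independent of $t$, it follows that $\partial_t\tilde H^M(t,v)=K(t;v,u(t))$, where $K$ is bounded and is continuous and antisymmetric in its last two arguments. The function $\mathcal H=\min_v\tilde H^M$ is Lipschitz. For almost every $t$,
$$\mathcal H(t')-\mathcal H(t)\le\int_t^{t'}K(s;u(t),u(s))\,ds=o(|t'-t|),$$
by Lebesgue's differentiation theorem in $C(U)$ and the identity $K(t;u(t),u(t))=0$. Since $t'$ may lie on either side of $t$, we get $\mathcal H'=0$ almost everywhere. The proof for $\mathbf H$ is the same. ∎

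The next lemma is the central estimate. It measures each near-grazing by a depth $m_j$. It then shows that the depths serve as coordinates in parameter space, although each depends singularly on the earlier ones. Put
$$\zeta(y)=\operatorname{sign}(y)\big(\sqrt{|y|+\varepsilon}-\sqrt\varepsilon\big).$$

**Lemma 4.** *Let $u^\infty$ be nondegenerate, and let its trajectory at $\theta_0\in\Theta$ have $k\ge1$ folds. There are an open ball $\mathcal N$ about $\theta_0$ and linear coordinates $\theta=(\theta',\theta'')\in\mathbb R^k\times\mathbb R^{d-k}$ with the following property. For all small $\varepsilon$ and all $u$ near $u^\infty$, there is a $C^1$ map $m:\mathcal N\to(-1,1)^k$ such that, on $\mathcal N$:*

*(a) $\|\Phi^\varepsilon(t,s)\|\le CW(\theta)$ for $s\le t$, where $W=\prod_j(|m_j|+\varepsilon)^{-1/2}$;*

*(b) $|\theta-\bar\theta|\le C|\Psi(\theta)-\Psi(\bar\theta)|$, where $\Psi=(\zeta(m_1),\dots,\zeta(m_k),\theta'')$;*

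*(c) $|\det\partial m/\partial\theta'|\ge\frac12$.*

*Proof.* **Step 1: Prescribing the depths.** Choose small disjoint windows $I_j=[t_j-\rho,t_j+\rho]\subset(0,T)$ about the folds of the reference trajectory $x^\infty(\cdot,\theta_0)$, containing no other contact. On $I_j$, write $g,\gamma,\mu,\Delta$ for the quantities of the grazed surface, with the sign of $g$ chosen so that $\ddot g>0$. Call the mode of the reference trajectory on $I_j\setminus\{t_j\}$ the *outer mode*.

Treat $m\in\mathbb R^k$ as an independent variable. Limits in this proof are taken as $(\varepsilon,u,\theta,m)\to(0,u^\infty,\theta_0,0)$.

Define a *shifted solution* $x$ starting from $x_0(\theta)$. Outside the windows it follows $f^\varepsilon$. On reaching $I_j$, let $y$ solve the outer-mode equation on $I_j$ from $x(t_j-\rho)$, and put
$$c_j=\min_{I_j}g(y(t))-m_j.$$
On $I_j$, let $x$ follow $f^\varepsilon$ with $g$ replaced by $g-c_j$, and make the same replacement in $\mu$.

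By Lemma 1 and induction on $j$, we have $c_j\to0$, and both $x$ and $y$ tend uniformly to the reference trajectory. Near the limit, $g(x(t))$ and $g(y(t))$ thus have second derivatives in $[1/C,C]$ on $I_j$, and no other smoothing layer is met there. The minimum of $g(y)$ is attained at a unique time $t^*$, with $t^*\to t_j$ and $\gamma(y(t^*))=0$. Hence $c(\theta,m)$ is $C^1$, and its variations satisfy
$$\delta c_j=\nabla g\,\delta y(t^*)-\delta m_j.\tag{9}$$

Define $m_j(\theta)$ as the value of $\min_{I_j}g(y)$ obtained from the unshifted smoothed solution. Then $m(\theta)$ is $C^1$, tends to zero, and satisfies $c(\theta,m(\theta))=0$.

**Step 2: One passage.** Put $\ell=\ell_j=(|m_j|+\varepsilon)^{1/2}$. If $m_j\ge\varepsilon$, then $x=y$ and $\mu=0$ on $I_j$, and this window needs no estimate. Otherwise $\{t\in I_j:g(x)-c_j\le\varepsilon\}$ is an interval $[t^-,t^+]$, and $x=y$ up to $t^-$. We claim that
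$$t^*-t^-\le C\ell,\qquad t^+-t^-\le C\ell,\qquad\int_{t^-}^{t^+}\mu\,dt\le C/\ell.\tag{10}$$

The bounds on the second derivatives make the entry speed comparable to $(\varepsilon-m_j)^{1/2}$. This gives the first two estimates. It also shows that $D=\varepsilon-\min_{I_j}(g(x)-c_j)$ is comparable to $\varepsilon-m_j$.

If $D\le4\varepsilon$, then $\ell^2\le C\varepsilon$ and $\int\mu\,dt\le C\ell/\varepsilon\le C/\ell$. If $D>4\varepsilon$, then $D$ is comparable to $\ell^2$. In the layer $|g-c_j|\le\varepsilon$ we then have $|\gamma|\ge\sqrt{D-2\varepsilon}/C\ge\ell/C$. Integrating in the variable $g$ on the way in and on the way out completes (10).

**Step 3: Bounds on variations.** Let $\eta=\nabla g\,\delta x-\delta c_j$. On the passage,
$$\dot{\delta x}=A\,\delta x+\mu\Delta\eta,\qquad\dot\eta=\nabla\gamma\,\delta x.$$
Thus $N=|\delta x|+|\eta|/\ell$ satisfies $\dot N\le C(\ell\mu+1/\ell)N$. By (10), $N$ grows by at most a bounded factor. If $\delta c=0$, then $N\le C|\delta x|/\ell$ at any starting time. Together with Lemma 2 outside the windows, this proves (a).

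Now consider a variation $(\delta\theta,\delta m)$ of the shifted solution. The function $\nabla g(y)\delta y-\delta c_j$ equals $\eta$ at $t^-$, equals $\delta m_j$ at $t^*$ by (9), and has derivative $\nabla\gamma(y)\delta y$. Hence
$$|\eta(t^-)|\le|\delta m_j|+C\ell\,|\delta x(t_j-\rho)|.$$
Induction over the windows gives
$$\sup_t|\delta x|+|\delta c|\le C\Big(|\delta\theta|+\sum_j|\delta m_j|/\ell_j\Big).\tag{11}$$

**Step 4: Cancellation at fixed depth.** By (N3), there are vectors $e_1,\dots,e_k$ with $a_\nu e_\nu=1$ and $a_je_\nu=a'_je_\nu=0$ for $j<\nu$. They are linearly independent, and we take them as the coordinate directions of $\theta'$.

Take $\delta\theta=e_\nu$ and $\delta m=0$. We prove by induction on $j\le\nu$ that
$$\delta x(t_j-\rho)\to X(t_j-\rho)e_\nu,\qquad\delta c_j\to a_je_\nu.\tag{12}$$
The first limit implies $\delta y\to Xe_\nu$ uniformly on $I_j$, and so gives the second by (9). Lemma 2 gives the first limit for $j=1$. By Lemma 2 again, the induction step reduces to showing that $\delta x(t^+)-\delta x(t^-)\to0$ when $j<\nu$.

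Fix $v_0\in U$, and let $z(t)$ be the shifted smoothed field at $(x(t),v_0)$. Set
$$\beta=\frac{\nabla\gamma\,\delta x(t^-)}{\nabla\gamma\,z(t^-)}$$
if the fold is control-free, and $\beta=0$ otherwise. The fold condition and (11) make $\beta$ bounded. Put $\xi=\delta x-\beta z$ and $\tilde\eta=\eta-\beta\gamma(x)$. Since $\dot z=\mu\Delta\gamma+O(1)$,
$$\dot\xi=\mu\Delta\tilde\eta+O(1),\qquad\dot{\tilde\eta}=\nabla\gamma\,\xi.$$
The second equation uses the control-free property when $\beta\ne0$. Moreover $\nabla\gamma\,\xi(t^-)\to0$: it vanishes in the control-free case, and otherwise tends to $a_j'e_\nu=0$.

Next consider $\nabla g(y)\delta y-\delta c_j-\beta\gamma(y)$. It equals $\tilde\eta$ at $t^-$ and vanishes at $t^*$. Its derivative is equicontinuous and equals $\nabla\gamma\,\xi(t^-)$ at $t^-$. Therefore $\tilde\eta(t^-)=o(\ell)$.

It follows that $\tilde N=|\xi-\xi(t^-)|+|\tilde\eta|/\ell$ satisfies $\tilde N(t^-)\to0$ and
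$$\dot{\tilde N}\le C(\ell\mu+1/\ell)\tilde N+C+o(1)/\ell.$$
By (10) and Gronwall's inequality, $\tilde N(t^+)\to0$. At both $t^-$ and $t^+$, $z$ is the outer-mode field, so $z(t^+)-z(t^-)\to0$. This proves (12).

**Step 5: Coordinates.** By (11) and (12), the matrix $\partial c/\partial\theta'$ has bounded entries, its diagonal entries tend to one, and its entries above the diagonal tend to zero. Restrict $(\varepsilon,u)$ to a small neighborhood of $(0,u^\infty)$, $\theta$ to a small ball, and $m$ to a small cube. Every average of these matrices then has determinant at least $\frac12$ and a uniformly bounded inverse. Shrink the first two neighborhoods so that $m(\theta)$ lies in the cube.

Let $m=m(\theta)$ and $\bar m=m(\bar\theta)$. Since $c(\theta,m)=c(\bar\theta,\bar m)=0$,
$$c(\theta,m)-c(\bar\theta,m)=c(\bar\theta,\bar m)-c(\bar\theta,m).$$
The left side is an averaged matrix applied to $\theta'-\bar\theta'$, plus $O(|\theta''-\bar\theta''|)$. By (11), changing one coordinate of $m$ at a time, the right side has norm at most $C\sum_j|\zeta(m_j)-\zeta(\bar m_j)|$. This proves (b).

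Finally, $\partial c/\partial m$ is triangular with diagonal entries $-1$. Differentiating $c(\theta,m(\theta))=0$ gives $|\det\partial m/\partial\theta'|=\det\partial c/\partial\theta'$, which proves (c). ∎

**Lemma 5.** *Under the hypotheses of Theorem 1, put $\Lambda_M(\theta)=1+\sup_t|\lambda_M(t,\theta)|$, and let $\kappa_M=0$ if $k=0$. For large $M$,*
$$\|\Lambda_M\|_{L^p(\Theta)}\le C_p,\qquad1\le p<2.\tag{13}$$
*If $L\ge1$, then for every $E\subset\Theta$,*
$$\sum_{\theta_i^M\in E}|\alpha_i^M|\Lambda_M(\theta_i^M)\le C|E^{h_M}|^{1/3}+C\kappa_M.\tag{14}$$
*The bound (13) uses neither Assumption 2 nor (5).*

*Proof.* Write $h=h_M$ and $\varepsilon=\varepsilon_M$. We have
$$\lambda_M(t)=F_x\Phi^{\varepsilon}(T,t)+\int_t^Tr_x\Phi^{\varepsilon}(s,t)\,ds.$$
Hence $\Lambda_M\le CW$ on each ball of Lemma 4. Near a parameter with no fold, the same holds with $W=1$ by Lemma 2. Finitely many concentric balls of half the radius cover $\Theta$, so it suffices to treat one.

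By Lemma 4(b), the map $\theta'\mapsto m$ is injective for fixed $\theta''$. Part (c) then gives
$$\int_{\mathcal N}W^p\,d\theta\le C\int_{(-1,1)^k}\prod_j|m_j|^{-p/2}\,dm.$$
This proves (13). Here and below, $k$ may be replaced by the number of folds at the center of the ball, which is no larger.

For (14), cover $[-1,1]$ by $[-\sqrt\varepsilon,\sqrt\varepsilon]$ and the intervals $\pm[2^\nu\sqrt\varepsilon,2^{\nu+1}\sqrt\varepsilon]$, $\nu\ge0$. Only $O(\log(1/\varepsilon))$ intervals are needed, and their reciprocal lengths sum to $O(\varepsilon^{-1/2})$. Let $Q$ be a product of $k$ such intervals, of lengths $s_1,\dots,s_k$, with $\mathbb R^{d-k}$. Since $W=\prod_j(|\Psi_j|+\sqrt\varepsilon)^{-1}$, it is comparable to $\prod_js_j^{-1}$ on $\Psi^{-1}(Q)$.

Assign each node of $E$ in the half ball to a set $Q$ containing its image under $\Psi$. There are two cases.

*The ball of radius $h$ about the node is mapped into $Q$.* Then $W$ at the node is at most $C$ times its mean over that ball. By (6) and Hölder's inequality with $p=3/2$, these nodes contribute at most
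$$C\int_{E^h\cap\mathcal N}W\,d\theta\le C|E^h|^{1/3}.$$
The same estimate covers all nodes when $W=1$.

*The ball is not mapped into $Q$.* Being connected, it meets the preimage of a face of $Q$, say one normal to the $j$th axis. By (5), $h\le\sqrt\varepsilon\le s_\nu$ for all $\nu$. The part of this face in $\Psi(\mathcal N)$ is therefore covered by $Ch^{1-d}\prod_{\nu\ne j}s_\nu$ balls of radius $h$. By Lemma 4(b), the preimage of each has diameter at most $Ch$. By (6), the nodes within distance $h$ of such a preimage have total absolute weight at most $Ch^d$. This face thus contributes at most
$$Ch\prod_{\nu\ne j}s_\nu\prod_\nu s_\nu^{-1}=Ch/s_j.$$
Summing over all faces and all $Q$ gives $C\kappa_M$. ∎

**Proof of Theorem 1.** Let $Z$ be the set of parameters in $\Theta$ whose trajectory under $u^\infty$ is not simple. It is compact by Lemma 1 and null by (N2).

Let $\theta_M\to\theta\in\Theta\setminus Z$. By Lemmas 1 and 2 and the formula for $\lambda_M$ above, the functions $\lambda_M(\cdot,\theta_M)$ are bounded and converge to $\lambda^\infty(\cdot,\theta)$ at every time that is not a contact. By Lemma 3, the functions $H_M(\cdot,\theta_M,\cdot)$ are equicontinuous, so they converge uniformly to $H(\cdot,\theta,\cdot)$. Since the sequence $\theta_M$ was arbitrary, $H$ is continuous off $Z$, and
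$$H_M\to H\quad\text{uniformly on }[0,T]\times E\times U\text{ for each compact }E\subset\Theta\setminus Z.\tag{15}$$

Part 1 now follows from (13), Fatou's lemma and Vitali's theorem. Dominated convergence makes $\mathbf H$ continuous.

For part 2, take a continuous $\psi:\Theta\to[0,1]$ that equals $0$ on $Z^\delta$ and $1$ off $Z^{2\delta}$. If $Z$ is empty, take $\psi=1$. The family $\{\psi H(t,\cdot,v)\}$ is compact in $C(\Theta)$. By (15) and Assumption 2,
$$\sum_i\alpha_i^M\psi(\theta_i^M)H_M(t,\theta_i^M,v)\to\int_\Theta\psi H\,d\theta$$
uniformly in $(t,v)$. If $Z$ is nonempty, (14) and part 1 bound the omitted sum and integral by $C|Z^{2\delta+h_M}|^{1/3}+C\kappa_M$. Let $M\to\infty$ and then $\delta\to0$. Since $Z$ is compact and null, part 2 follows.

For part 3, part 2 shows that $\min_v\tilde H^M\to\min_v\mathbf H$ uniformly, and that
$$\int_0^T\big[\mathbf H(t,u_M(t))-\min_v\mathbf H(t,v)\big]dt\to0.$$
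Because $\mathbf H$ is continuous and $u_M\to u^\infty$, the same integral for $u^\infty$ is zero. Its integrand is nonnegative, so $u^\infty$ minimizes $\mathbf H$, and the convergence in $L^\infty$ follows. ∎

### C. Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** Let $u^*$ be the optimal control. By Lemma 1 and compactness of $\Theta$, trajectories are unique and $J$ is continuous near $u^*$. Ordinary controls are dense, so in either case $u^*$ is a local minimizer among relaxed controls.

Let $J^\varepsilon$ and $\mathbf H^{\varepsilon,u}$ be the smoothed cost and Hamiltonian, integrated exactly over $\Theta$. By (13) and (15), $\mathbf H^{\varepsilon,u}\to\mathbf H$ uniformly as $(\varepsilon,u)\to(0,u^*)$. Fix a control $u$ and put $u_s=(1-s)u^*+su$. The adjoint formula for smooth dynamics gives
$$\frac{d}{ds}J^\varepsilon(u_s)=\int_0^T\big[\mathbf H^{\varepsilon,u_s}(t,u(t))-\mathbf H^{\varepsilon,u_s}(t,u^*(t))\big]dt.$$
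Integrate in $s$ and let $\varepsilon\to0$, using Lemma 1. As $s\downarrow0$ we obtain
$$0\le J(u_s)-J(u^*)=s\int_0^T\big[\mathbf H(t,u(t))-\mathbf H(t,u^*(t))\big]dt+o(s).$$
Since $u$ is arbitrary and $\mathbf H$ is continuous, $u^*$ minimizes $\mathbf H$. ∎

**Proof of Theorem 2.** The argument adapts the classical relation between the Hamiltonian and the derivative of the optimal value in the horizon [18]. Put $G=F_xf^0+r$. By Pontryagin's principle for Problem $\mathbf{P^M}$ and Lemma 3, $\tilde H^M(t,u_M(t))$ equals, almost everywhere, the constant
$$\Gamma_M=\min_v\sum_i\alpha_i^MG\big(x_M(T,\theta_i^M),v,\theta_i^M\big).$$

From any subsequence, extract a further one along which $u_M\to u^\infty$ and the measures $\sum_i(\alpha_i^M)^\pm\delta_{\theta_i^M}$ converge weakly. The difference of the two limit measures is Lebesgue measure on $\Theta$. If $L\ge1$, both are absolutely continuous by (6).

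By Lemma 1 and uniqueness, for almost every $\theta$, the convergence $\theta_M\to\theta$ implies $x_M(\cdot,\theta_M)\to x^\infty(\cdot,\theta)$ uniformly. If $L=0$, this holds for every $\theta$.

We use the following form of the extended continuous mapping theorem [19, Thm. 5.5]. Suppose finite positive measures $\pi_M$ converge weakly to $\pi$, the measurable functions $\psi_M$ are uniformly bounded, and for $\pi$-almost every $\theta$ we have $\psi_M(\theta_M)\to\psi(\theta)$ whenever $\theta_M\to\theta$. Then $\int\psi_M\,d\pi_M\to\int\psi\,d\pi$.

It follows that $J_M(u_M)\to J(u^\infty)$, and likewise $J_M(u)\to J(u)$ for each fixed $u$. Hence $u^\infty$ is optimal. By the same theorem and equicontinuity in $v$,
$$\Gamma_M\to\Gamma(u^\infty):=\min_v\int_\Theta G(x^\infty(T,\theta),v,\theta)\,d\theta.$$

Because $F_xb_\sigma=0$, the cost equals a constant plus $\int_0^T\!\int_\Theta G\,d\theta\,dt$. Let $u$ be any optimal control for horizon $T$. For $T'>T$, extend it by a constant attaining the minimum in $\Gamma(u)$. For $T'<T$, truncate it. Trajectories are equi-Lipschitz and $G$ is uniformly continuous on compact sets, so both cases give
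$$J^*(T')\le J^*(T)+\Gamma(u)(T'-T)+|T'-T|\,\omega(|T'-T|),\tag{16}$$
with a modulus of continuity $\omega$ independent of $T$ and $u$.

The construction above supplies an optimal control for every horizon, so (16) makes $J^*$ semiconcave. A semiconcave function of one variable is differentiable outside a countable set [18, Sec. 4.1]. At a point of differentiability, (16) forces $\Gamma(u)=dJ^*/dT$ for every optimal $u$. All subsequential limits of $\Gamma_M$ therefore coincide, and the full sequence converges.

Finally, if $u^*$ is optimal and nondegenerate, Corollary 1 and Lemma 3 give $\mathbf H(t,u^*(t))=\min_v\mathbf H(T,v)=\Gamma(u^*)$ for almost every $t$. ∎
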